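# Least Squares, Binary Feedback Inputs and Bounded Noise: An Exponential Gap in the Worst-Case Identification of ARX Systems

Claude

*Autonomous unpublished manuscript*

**Key Words**—Error analysis; identification; input design; least squares estimation.

**Abstract**—The least squares algorithm is studied for scalar ARX systems of order $n$ whose equation noise is an arbitrary sequence bounded by $\epsilon$. The input is a deterministic $\pm1$ sequence generated by feedback: each value opposes its own least squares prediction. For plants with bounded gain and a stability margin, two passes of regularized least squares return a stable model of the prescribed order. Its $\mathcal H_2$ error, weighted by the inverse noise model, is asymptotically at most $\epsilon$, uniformly over the class and without any coprimeness assumption. No method using inputs of unit amplitude does better. Inputs fixed in advance are exponentially worse. If $\epsilon$ is small and the noise also acts before the experiment, their least worst-case error in the first impulse response coefficient lies between $\kappa^n\epsilon/(4n+2)$ and $\kappa^n\epsilon$. Here $\kappa>1$ is explicit and tends to $1.79\ldots$ as the stability margin shrinks.

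## 1. Introduction

Least squares is the standard way to fit an ARX model, and its behavior under stochastic noise is well understood (Ljung, 1987). Robust identification asks for something different: a bound that holds for every bounded noise sequence and uniformly over a class of plants (Helmicki *et al.*, 1991; Mäkilä, 1991; Tse *et al.*, 1993).

Akçay and Khargonekar (1993) linked the two theories by analyzing least squares with a Galois pseudorandom input. Their bound on the parameter error is of order $(\epsilon+1/N)/\lambda$. Here $N$ is the number of data, and $\lambda$ is an eigenvalue that vanishes at a pole-zero cancellation. The bound requires $\epsilon$ and $1/N$ to be small compared with $\lambda$, and its constants grow exponentially with the order. They pointed out that $\lambda$ rules out a uniform statement. They also suggested that ARX models might permit short experiments, and asked for modifications of least squares and for a treatment of undermodeling.

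Later work showed that the worst-case transfer function error of least squares FIR models diverges with the order (Akçay and Hjalmarsson, 1994), and determined the experiment length for rational model sets under output noise (Harrison *et al.*, 1998). Recent finite-sample results use random inputs and restrict the adversary. For example, the noise may not react to recent inputs (Simchowitz *et al.*, 2019; Hazan *et al.*, 2020), or attacks occur with probability below one half (Kim and Lavaei, 2026).

This paper keeps the noise unrestricted and changes the input. With a simple binary feedback rule, least squares attains the smallest possible noise gain, namely one, in the noise-weighted $\mathcal H_2$ norm. The bound contains no $\lambda$ and allows undermodeling. We then show that feedback is essential. When the noise also acts before the experiment, every preassigned input and every algorithm has a noise gain exponential in the order, already for one coefficient. We find the exact base of that exponential. This contrasts with linear problems on convex balanced sets, such as FIR identification, where adaptive experiments gain at most a factor of two (Traub *et al.*, 1988).

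Several ingredients are borrowed. The Lyapunov inequality behind the upper bounds is a finite-data version of the argument of Mullis and Roberts (1976), who proved that equation error fits to an impulse response are stable; see also Söderström and Stoica (1981). The input rule is a deterministic form of the rules that balance covariates in sequential clinical trials (Atkinson, 1982). Its analysis uses the determinant estimate of Lai and Wei (1982).

1.1. *Notation.* The variable $z$ acts on signals as the unit delay. A rational function is stable if it has no poles in $|z|\le1$. For a series $X=\sum x(k)z^k$, the $l_1$ and $l_2$ norms of the coefficients are $\|X\|_1$ and $\|X\|_2$, and $\|X\|_\infty$ is the maximum modulus on the unit circle. For a formal power series,
$$\|X\|_{2,H}:=\Big(\sum_{k=0}^H x(k)^2\Big)^{1/2}.$$
For vectors, $\|x\|$ is the Euclidean norm and $\|x\|_V^2:=x^\top Vx$. Logarithms are natural.

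## 2. Worst-case identification of ARX systems

Let $1\le m\le n$ and $d:=n+m$. The model is
$$Ay=Bu+v,\qquad A=1+a_1z+\dots+a_nz^n,\qquad B=b_1z+\dots+b_mz^m, \tag{2.1}$$
with real coefficients and transfer function $G:=B/A$. Equivalently, $y(t)=\theta^\top\varphi(t)+v(t)$, where
$$\begin{aligned}\theta&:=(a_1,\dots,a_n,b_1,\dots,b_m)^\top,\\ \varphi(t)&:=(-y(t-1),\dots,-y(t-n),u(t-1),\dots,u(t-m))^\top.\end{aligned}$$

For $\rho>1$ and $M>0$, let $\mathcal P$ be the set of $\theta$ such that $A$ has no zeros in $|z|<\rho$ and $\|G\|_\infty\le M$. Common factors of $A$ and $B$ are allowed. For a plant in $\mathcal P$, we assume that (2.1) holds at all integers $t$, that $y$ is its bounded solution, and that
$$|u(t)|\le1,\qquad |v(t)|\le\epsilon\qquad\text{for all }t. \tag{2.2}$$
The experiment occupies a finite interval. Earlier inputs and noise are unknown.

An experiment is *open-loop* if its inputs are fixed in advance. In a *feedback* experiment, $u(t)$ is a function of the outputs recorded up to and including time $t$. This is well defined because $B(0)=0$.

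The vector $\theta$ cannot be estimated uniformly over $\mathcal P$, since all $A$ give the same data when $B=0$ and $v=0$. We therefore let an algorithm return a transfer function $\hat G=\sum_{k\ge1}\hat g(k)z^k$, and measure its error by
$$\|A(\hat G-G)\|_2=\|A\hat G-B\|_2. \tag{2.3}$$
This is the $\mathcal H_2$ error relative to the noise model $1/A$. It is also the size of the disturbance that would make the true plant reproduce the impulse response of the model. Since $\hat g(1)-b_1$ is the coefficient of $z$ in $A\hat G-B$,
$$|\hat g(1)-b_1|\le\|A\hat G-B\|_2,\qquad \|\hat G-G\|_2\le\|1/A\|_\infty\|A\hat G-B\|_2. \tag{2.4}$$

Take the supremum of (2.3) over $\mathcal P$, the noise and the earlier inputs. Then take the infimum over all algorithms and all finite experiments of one kind. Call the result $E_{\rm fb}$ for feedback experiments and $E_{\rm ol}$ for open-loop experiments. Define $E^1_{\rm fb}$ and $E^1_{\rm ol}$ in the same way with the smaller error $|\hat g(1)-b_1|$.

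## 3. Binary feedback sequences and the least squares algorithm

3.1. *The input.* A Galois sequence is a $\pm1$ shift register sequence of period $P=2^p-1$. Its autocorrelation over one period is $P$ at lags divisible by $P$, and $-1$ at all other lags.

This whiteness does not protect least squares. Let $n=m=1$, $A=1$, $B=0$, $P\ge3$, and
$$v(t)=\tfrac\epsilon2\big(u(t)+\delta u(t+1)\big),\qquad 0<\delta\le1.$$
Least squares over one period gives
$$\hat a_1=-\frac1\delta+\frac1{P-1},\qquad \hat b_1=\frac\epsilon2\Big(-\frac1\delta+\frac{1-\delta}{P-1}\Big).$$
Both are unbounded as $\delta\to0$. The trouble is that the output predicts the input. This noise can even be produced causally, since $u(t)$ and $u(t+1)$ are products of earlier inputs.

We choose the input so that no such prediction succeeds. Fix $\mu>0$, put $\psi(t):=(\varphi(t)^\top,y(t))^\top$, and define
$$W_t:=\mu I+\sum_{i=1}^t\psi(i)\psi(i)^\top,\qquad c_t:=\sum_{i=1}^t\psi(i)u(i).$$
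Any inputs bounded by one are applied at times $1-n,\dots,0$. For $t=1,\dots,N$, set
$$u(t):=\begin{cases}-1&\text{if }\psi(t)^\top W_{t-1}^{-1}c_{t-1}>0,\\ +1&\text{otherwise.}\end{cases} \tag{3.1}$$
The tested quantity is the recursive least squares prediction of $u(t)$ from $\psi(t)$.

3.2. *Main results—the worst-case error with feedback.* The usual recursive least squares estimate $\hat\theta_t$ minimizes
$$J_t(\theta):=\mu\|\theta\|^2+\sum_{i=1}^t\big(y(i)-\theta^\top\varphi(i)\big)^2.$$
Its information matrix is $V_t:=\mu I+\sum_{i=1}^t\varphi(i)\varphi(i)^\top$. Let $N$ be even, and choose $T\in\{N/2,\dots,N-1\}$ to minimize
$$\ell_T:=\varphi(T+1)^\top V_T^{-1}\varphi(T+1).$$
The recursion already computes this number. Let $\hat G$ be the transfer function of $\hat\theta_T$.

The first result assumes nothing about how the output is produced.

**Theorem 3.1.** *Let $u$ be generated by (3.1). Let $Y\ge1$ bound $|y(t)|$ and $|u(t)|$ for $1-n\le t\le N$, and put*
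$$\Lambda:=(d+1)\log(1+NY^2/\mu).$$
*Let $H\ge1$ be an integer with $N\ge8H\Lambda$. Then every $\theta\in\mathbf R^d$ for which $|(Ay-Bu)(t)|\le\epsilon$ on $1\le t\le N$ satisfies*
$$\|A\hat G-B\|_{2,H}\le\Big(1+3\sqrt{\frac{2H\Lambda}N}\Big)\Big(\epsilon^2+\frac{2\mu\|\theta\|^2}N\Big)^{1/2}. \tag{3.2}$$

The model $\hat G$ need not be stable. A second pass gives stability and removes the horizon. Choose a positive integer $j$ and set
$$N:=2j^4,\qquad\mu:=e^{-2j},\qquad H:=2j^2+(2n+1)j.$$
Let $\beta_k$ be the uniform probability distribution on $\{-k,\dots,k\}$. Define a window of de la Vallée Poussin type by
$$w:=\mathbf 1_{[-a,a]}*\beta_{j^2}*\underbrace{\beta_j*\dots*\beta_j}_{n\text{ times}},\qquad a:=j^2+(n+1)j.$$
Then $0\le w\le1$, with $w(k)=1$ for $|k|\le j$ and $w(k)=0$ for $|k|>H$. Put $h:=\sum_{k\ge1}w(k)\hat g(k)z^k$. Let $\tilde G=\tilde B/\tilde A$ be given by the minimizer $\tilde\theta$ of
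$$\|Ah-B\|_2^2+\mu\|\theta\|^2. \tag{3.3}$$
This is again linear least squares. Neither pass uses $\rho$, $M$ or $\epsilon$.

**Theorem 3.2.** *The polynomial $\tilde A$ has no zeros in $|z|\le1$, whatever the data. Put*
$$L:=(1-\rho^{-1})^{-1},\qquad\Gamma:=(1+M+\epsilon)(24L)^n,$$
*and let $j\ge\max\{180nL,\,2\log\Gamma\}$. Then, with the input (3.1), for every plant in $\mathcal P$ and all noise and earlier inputs satisfying (2.2),*
$$\|A(\tilde G-G)\|_2\le\Big(1+22\sqrt{\frac{nL}j}\Big)\epsilon+5\Gamma e^{-j/(3L)}. \tag{3.4}$$

3.3. *Optimality and the cost of open-loop experiments.* Define
$$\kappa:=\exp\Big(\frac2\pi\sum_{k=0}^\infty\frac{(-1)^k}{(2k+1)^2\rho^{2k+1}}\Big)>1. \tag{3.5}$$
For $\rho=2$ this is about $1.36$. As $\rho\to1$ it tends to $1.7916\ldots$, a constant also met in inequalities for factors of polynomials (Boyd, 1992).

**Theorem 3.3.** *In the setting of Section 2:*

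(a) *If $\epsilon\le M$, then $E_{\rm fb}=E^1_{\rm fb}=\epsilon$.*

(b) *Let $m=n$. There is $\epsilon_0=\epsilon_0(n,\rho,M)>0$ such that, for $\epsilon\le\epsilon_0$,*
$$\frac{\kappa^n}{4n+2}\,\epsilon\le E^1_{\rm ol}\le\kappa^n\epsilon. \tag{3.6}$$
*The lower bound also holds for $E_{\rm ol}$. Galois inputs achieve the upper bound as their period grows.*

Theorem 3.1 also has the following variants, where $0<\delta<1$.

**Proposition 3.4.**

(a) Random input. *Replace (3.1) by fair random signs, each $u(t)$ being independent of the outputs up to time $t$ and the earlier inputs. Then Theorem 3.1 holds with probability at least $1-\delta$, with $\Lambda+2\log(1/\delta)$ in place of $\Lambda$.*

(b) Mixed noise. *Keep (3.1), fix $\theta$, and let $v=v_1+v_2$ with $|v_1|\le\epsilon$. Suppose $v_2$ is adapted to a filtration for which $\varphi$ is predictable, and is conditionally $\sigma$-sub-Gaussian. Then, with probability at least $1-\delta$, (3.2) holds with its last factor replaced by*
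$$\epsilon+N^{-1/2}\Big(\sigma\sqrt{2\Lambda+4\log(1/\delta)}+\sqrt{2\mu}\,\|\theta\|\Big).$$

(c) A plant under control. *Let $u(t)=K^\top\psi(t)+r(t)$ for a known $K\in\mathbf R^{d+1}$. Choose $r(t)=\pm1$ by the rule (3.1), now with $c_t:=-\mu K+\sum_{i=1}^t\psi(i)r(i)$. Let $\hat y,\hat u$ be the response from rest of the model $\hat\theta_T$, in the same loop, to a unit pulse in $r$ at time zero. Then Theorem 3.1 holds with $A\hat y-B\hat u$ in place of $A\hat G-B$, and $\Lambda+\mu\|K\|^2$ in place of $\Lambda$.*

The proofs are in the Appendix. Some comments follow.

- *Experiment length.* For $0<\eta,\epsilon\le1$, the error in (3.4) is at most $(1+\eta)\epsilon$ once $j$ exceeds an absolute constant times $nL\eta^{-2}+L\log(\Gamma/(\eta\epsilon))$. So the required length is polynomial in $n$, $L$, $1/\eta$, $\log(1+M)$ and $\log(1/\epsilon)$.

- *Undermodeling.* The bounds hold simultaneously for every admissible $\theta$, and $v$ may contain neglected dynamics. For example, let $y=G_0u+v_0$ with $G_0(0)=0$, $\|G_0\|_1<\infty$ and $|v_0|\le\epsilon_1$. Then (3.4) applies to each $\theta\in\mathcal P$ with $\epsilon=\|AG_0-B\|_1+\|A\|_1\epsilon_1$.

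- *Other norms.* For $0<r<1$, the Schwarz inequality gives
$$\|\tilde G(r\,\cdot)-G\|_1\le\frac{L^n\|A\tilde G-B\|_2}{\sqrt{1-r}}+(1-r)\sum_kk|g(k)|.$$
With $1-r=(\epsilon+1/j)^{2/3}$, this is $O((\epsilon+1/j)^{2/3})$ uniformly over $\mathcal P$. Thus a damping that uses $\epsilon$, but not $\rho$ or $M$, gives uniform robust convergence in $l_1$ and $\mathcal H_\infty$.

- *Scope of the gap.* The lower bound in (3.6) uses noise that acts before the experiment, as (2.2) permits. It concerns $b_1$ and the criterion (2.3). No gap is claimed for the unweighted $\mathcal H_2$ norm.

## 4. Conclusions

For stable ARX systems with bounded noise, a binary input that opposes its own prediction makes a two-pass least squares method asymptotically optimal in the noise-weighted $\mathcal H_2$ norm. The result is uniform over the class and needs no identifiability. Under (2.2), every input fixed in advance loses a factor exponential in the order. It remains to find the exact exponential rate of $E_{\rm ol}$, the shortest feedback experiment, and the optimal noise gains in weighted $\mathcal H_\infty$ and $l_1$ norms.

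## A. Appendix—Proofs

The main step is to show that the information matrix dominates the controllability Gramian of the *estimated* model. A small prediction error then forces a small error along the model's impulse response, however ill-conditioned the matrix may be.

Let $e_1,\dots,e_d$ be the standard basis of $\mathbf R^d$, and write $\mathbf e:=e_{n+1}$. Define the nilpotent matrix $S$ by $Se_n=Se_d=0$ and $Se_i=e_{i+1}$ otherwise. Then
$$\varphi(t+1)=S\varphi(t)-e_1y(t)+\mathbf e\,u(t). \tag{A.1}$$
Since $J_T$ is a nonnegative quadratic with minimizer $\hat\theta_T$,
$$\|\theta-\hat\theta_T\|_{V_T}^2=J_T(\theta)-J_T(\hat\theta_T)\le J_T(\theta). \tag{A.2}$$

**Lemma A.1.** *Under (3.1), $\|c_t\|^2_{W_t^{-1}}\le\log\det(W_t/\mu)$ for every $t\le N$.*

*Proof.* Write $\psi=\psi(t)$. The vector $W_t^{-1}\psi$ is a positive multiple of $W_{t-1}^{-1}\psi$. So (3.1) gives $u(t)\psi^\top W_t^{-1}c_{t-1}\le0$. As $W_t\ge W_{t-1}$, it follows that
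$$\|c_t\|^2_{W_t^{-1}}\le\|c_{t-1}\|^2_{W_{t-1}^{-1}}+\psi^\top W_t^{-1}\psi.$$
The last term equals $1-\det W_{t-1}/\det W_t$, which is at most $\log(\det W_t/\det W_{t-1})$. Sum over $t$. ∎

**Lemma A.2.** *Take any signals $y,u$ and any $T\ge1$. Let $\hat G=\hat B/\hat A$ correspond to $\hat\theta_T$, and put $F:=S-e_1\hat\theta_T^\top$. For $x\in\mathbf R^d$, put $\xi:=x_{n+1}$ and $\bar x:=(S^\top x,-x_1)\in\mathbf R^{d+1}$. Then*
$$\mu\|x\|^2+\sum_{t=1}^T(x^\top\varphi(t+1))^2=\|\bar x\|_{W_T}^2+2\xi\,\bar x^\top c_T+\xi^2\Big(\mu+\sum_{t=1}^Tu(t)^2\Big), \tag{A.3}$$
$$\|\bar x\|_{W_T}^2\ge\|F^\top x\|_{V_T}^2+\mu x_1^2. \tag{A.4}$$
*Moreover $\det(I-zF)=\hat A(z)$, and for every $\theta$,*
$$A\hat G-B=\sum_{k\ge1}(\hat\theta_T-\theta)^\top F^{k-1}\mathbf e\;z^k. \tag{A.5}$$

*Proof.* By (A.1), $x^\top\varphi(t+1)=\bar x^\top\psi(t)+\xi u(t)$. Also $\|x\|^2=\|\bar x\|^2+\xi^2$. These give (A.3).

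The blocks of $W_T$ are $V_T$, $V_T\hat\theta_T$ and $\mu+\sum_{t=1}^Ty(t)^2$. Completing the square, for $p\in\mathbf R^d$ and $q\in\mathbf R$,
$$\|(p,q)\|_{W_T}^2=\|p+q\hat\theta_T\|_{V_T}^2+q^2\big(\mu+J_T(\hat\theta_T)\big). \tag{A.6}$$
Since $S^\top x-x_1\hat\theta_T=F^\top x$, this gives (A.4).

The matrix $F$ is block triangular. Its diagonal blocks are the companion matrix of $\hat A$ and a nilpotent matrix, which gives the determinant. Finally, drive the model from rest by a unit pulse at time zero. By (A.1), its regression vector at time $k\ge1$ is $F^{k-1}\mathbf e$, and its output is $\hat g(k)=\hat\theta_T^\top F^{k-1}\mathbf e$. The coefficient of $z^k$ in $A\hat G-B$ is $\hat g(k)-\theta^\top F^{k-1}\mathbf e$. ∎

*Proof of Theorem 3.1.* Every entry of $\psi(t)$ is bounded by $Y$. So Hadamard's inequality bounds both $\log\det(W_N/\mu)$ and $\log\det(V_N/\mu)$ by $\Lambda$. Put
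$$\tau:=2\Lambda/N,\qquad s:=\sqrt{H\tau}\le\tfrac12,\qquad V:=V_T.$$
We have
$$\prod_{t=N/2}^{N-1}(1+\ell_t)=\frac{\det V_N}{\det V_{N/2}}\le e^\Lambda.$$
The choice of $T$ therefore gives $1+\ell_T\le e^\tau$, and $V_{T+1}\le(1+\ell_T)V\le e^\tau V$. Hence the left side of (A.3) is at most $e^\tau\|x\|_V^2$.

By Lemma A.1, $\|c_T\|^2_{W_T^{-1}}\le\Lambda\le\tau T$. Since $\tau/s=s/H$,
$$2|\xi\,\bar x^\top c_T|\le\frac sH\|\bar x\|_{W_T}^2+sT\xi^2.$$
Now (A.3) and (A.4) yield
$$e^\tau V\ge(1-s/H)\,FVF^\top+(1-s)T\,\mathbf e\mathbf e^\top. \tag{A.7}$$
Iterate this $H$ times. As $e^{-H\tau}=e^{-s^2}$ and $(1-s/H)^H\ge1-s$,
$$V\ge e^{-s^2}(1-s)^2\,T\sum_{k=0}^{H-1}F^k\mathbf e\mathbf e^\top(F^\top)^k.$$
Evaluating at $\hat\theta_T-\theta$ and using (A.5), we get
$$\|A\hat G-B\|_{2,H}\le\frac{e^{s^2/2}}{1-s}\cdot\frac{\|\hat\theta_T-\theta\|_V}{\sqrt T}. \tag{A.8}$$
The first factor is convex in $s$, and comparison at the endpoints shows that it is at most $1+3s$ on $[0,\frac12]$. By (A.2), the square of the second factor is at most $\epsilon^2+\mu\|\theta\|^2/T$. Since $T\ge N/2$, (3.2) follows. ∎

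The next lemma is a regularized form of the Mullis–Roberts argument.

**Lemma A.3.** *Let $h$ be any real polynomial with $h(0)=0$, and let $\tilde\theta$ minimize (3.3). Then $\tilde A$ has no zeros in $|z|\le1$, and for every $\theta$,*
$$\|A\tilde G-B\|_2^2\le\|Ah-B\|_2^2+\mu\|\theta\|^2.$$

*Proof.* Apply Lemma A.2 with $u$ a unit pulse at time zero and $y$ the coefficient sequence of $h$. Take $T$ so large that $y(t)$ and $\varphi(t)$ vanish for $t>T$. Then $J_T$ is (3.3), $c_T=0$ and $\varphi(1)=\mathbf e$. The left side of (A.3) equals $\|x\|_{V_T}^2-\xi^2$, so
$$V_T\ge FV_TF^\top+\mathbf e\mathbf e^\top+\mu e_1e_1^\top.$$
Suppose $F^\top x=\zeta x$ for a complex vector $x$, with $|\zeta|\ge1$. The inequality forces $x_1=0$. Then $S^\top x=\zeta x$, so $x=0$ by nilpotence. This proves stability. Iteration gives $V_T\ge\sum_{k\ge0}F^k\mathbf e\mathbf e^\top(F^\top)^k$, and (A.5) and (A.2) complete the proof. ∎

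Cutting off an impulse response abruptly can greatly amplify its equation error. The window avoids this. Write $w\circ X:=\sum_kw(k)x(k)z^k$.

**Lemma A.4.** *If $A$ has no zeros in $|z|<\rho$, then for every formal power series $\Delta$,*
$$\|A\cdot(w\circ(\Delta/A))\|_2\le e^{3nL/j}\|\Delta\|_{2,H}.$$

*Proof.* Coefficients of $\Delta$ beyond degree $H$ do not affect the left side, so assume they vanish. Write $w(k)=\frac1{2\pi}\int_{-\pi}^\pi\hat w(\omega)e^{ik\omega}d\omega$. The function to be estimated is
$$\frac1{2\pi}\int_{-\pi}^\pi\hat w(\omega)\,\frac{A(z)}{A(e^{i\omega}z)}\,\Delta(e^{i\omega}z)\,d\omega.$$
Factor $A=\prod_{k=1}^n(1-p_kz)$ with $|p_k|\le1/\rho$. On the unit circle,
$$\Big|\frac{1-p_kz}{1-p_ke^{i\omega}z}\Big|\le1+L|\omega|.$$
It therefore suffices to bound $\frac1{2\pi}\int|\hat w|(1+L|\omega|)^nd\omega$.

The transform of $\beta_j$ satisfies $|\hat\beta_j|\le1$ and $|\omega\hat\beta_j(\omega)|\le\pi/(2j+1)$. Hence
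$$|\hat\beta_j(\omega)|^n(1+L|\omega|)^n\le(1+2L/j)^n\le e^{2nL/j}.$$
By the Schwarz inequality and Parseval's identity, the product of the other two factors of $\hat w$ has mean modulus at most
$$\Big(\frac{2a+1}{2j^2+1}\Big)^{1/2}\le\Big(1+\frac{n+1}j\Big)^{1/2}\le e^{n/j}.$$
Since $L\ge1$, the claim follows. ∎

*Proof of Theorem 3.2.* Stability follows from Lemma A.3. For $\theta\in\mathcal P$, factoring $A$ gives
$$\|A\|_1\le2^n,\qquad\|1/A\|_1\le L^n,\qquad\|B\|_2\le2^nM,\qquad\|B\|_1\le4^nM.$$
So $\|\theta\|\le\Gamma$, and we may take $Y=\Gamma$. The conditions on $j$ give $H\le3j^2$ and
$$\Lambda\le3n\big(\log(1+2j^4)+2\log\Gamma+2j\big)\le15nj.$$
Thus $2H\Lambda/N\le45n/j\le\frac14$. Put $\alpha:=\sqrt{nL/j}$ and $\Delta:=A\hat G-B$. Theorem 3.1 gives
$$\|\Delta\|_{2,H}\le(1+21\alpha)(\epsilon+\Gamma e^{-j}).$$

Since $\hat G=G+\Delta/A$,
$$Ah-B=A\cdot(w\circ G-G)+A\cdot(w\circ(\Delta/A)).$$
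Let $\gamma:=1+1/(2L)$. Then $\gamma\le\frac32$, $\gamma/\rho\le1-1/(2L)$ and $\log\gamma\ge1/(3L)$. The first term has norm at most
$$2^n\sum_{k>j}|g(k)|\le2^n\gamma^{-j}\|G(\gamma\,\cdot)\|_1\le2^n\gamma^{-j}\,6^nM(2L)^n\le\Gamma e^{-j/(3L)}.$$
Apply Lemma A.4 to the second term, and then Lemma A.3:
$$\|A\tilde G-B\|_2\le e^{3\alpha^2}(1+21\alpha)(\epsilon+\Gamma e^{-j})+\Gamma e^{-j/(3L)}+\Gamma e^{-j}.$$
For $\alpha^2\le1/180$ we have $e^{3\alpha^2}(1+21\alpha)\le1+22\alpha\le3$. This proves (3.4). ∎

For Theorem 3.3 we use two standard facts.

- (Fejér–Riesz.) Let $A_1,A_2$ be real polynomials of degree at most $n$ with no common zero on the unit circle. There is a real polynomial $f$ of degree at most $n$, without zeros in $|z|\le1$, such that $f(0)>0$ and $|f|^2=|A_1|^2+|A_2|^2$ on the circle. We call $f$ their spectral factor. The mean of $\log|f|$ on the circle is $\log f(0)$.
- (Boyd and Doyle, 1987.) A stable rational function $X$ of degree at most $n$ satisfies
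$$\|X\|_1\le(2n+1)\|X\|_\infty. \tag{A.9}$$

**Lemma A.5.** *The spectral factor of any two denominators from $\mathcal P$ satisfies $f(0)\le\sqrt2\,\kappa^n$. That of $A_\pm:=(1\pm z/\rho)^n$ satisfies $f(0)\ge\kappa^n$.*

*Proof.* On the circle put $\Omega(z):=\max_\pm|1\pm z/\rho|$. The mean of $\log\Omega$ is
$$\frac1\pi\int_{-\pi/2}^{\pi/2}\log|1+e^{i\omega}/\rho|\,d\omega=\frac2\pi\sum_{k\ge1}\frac{(-1)^{k-1}\sin(k\pi/2)}{k^2\rho^k}=\log\kappa.$$
For $A_\pm$ we have $|f|\ge\Omega^n$, which gives the second claim.

For real $p$ with $|p|\le1/\rho$, convexity in $p$ gives $|1-pz|\le\Omega$. A conjugate pair contributes a factor $1-2|p|\cos\vartheta\,z+|p|^2z^2$. Its modulus is convex in $\cos\vartheta$, so it is at most $\max_\pm|1\pm|p|z|^2\le\Omega^2$. Thus $|A|\le\Omega^n$ throughout $\mathcal P$. Hence $|f|\le\sqrt2\,\Omega^n$, which gives the first claim. ∎

*Proof of Theorem 3.3.* (a) Letting $j\to\infty$ in Theorem 3.2 gives $E^1_{\rm fb}\le E_{\rm fb}\le\epsilon$. Conversely, take any experiment, and let $u$ be the input it generates when the output is identically zero. The two plants $A=1$, $B=\pm\epsilon z$, with noise $v(t)=\mp\epsilon u(t-1)$, both produce that output. Every estimate of $b_1$ errs by at least $\epsilon$ for one of them.

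(b) *Lower bound.* Let $f$ be the spectral factor of $A_\pm$, and put $c:=\epsilon/(2n+1)$. The polynomials $A_\pm$ are coprime of degree $n$, and $\deg f\le2n-1$. So there are unique real polynomials $B_\pm$ of degree at most $n$, vanishing at zero, with
$$A_-B_+-A_+B_-=czf. \tag{A.10}$$
They are proportional to $\epsilon$. Both plants $(A_\pm,B_\pm)$ therefore lie in $\mathcal P$ when $\epsilon$ is at most some $\epsilon_0>0$. By (A.10), their coefficients $b_1$ differ by $cf(0)\ge c\kappa^n$.

Define the anticausal filters $X_\pm(z):=A_\pm(1/z)/f(1/z)$. Since $\|A_\pm/f\|_\infty\le1$, (A.9) gives $\|X_\pm\|_1\le2n+1$. On the circle, $A_+X_++A_-X_-=|f|^2/\bar f=f$. Together with (A.10), this gives
$$\frac{B_+-czX_-}{A_+}=\frac{B_-+czX_+}{A_-}. \tag{A.11}$$
Let $u$ be any preassigned input, extended by zero to all integers. Put
$$v_+:=-czX_-u,\qquad v_-:=czX_+u.$$
Both sequences are bounded by $\epsilon$. All the filters involved have summable coefficients, so (A.11) shows that the two plants have the same output at all times. Every estimate of $b_1$ errs by at least $c\kappa^n/2$ for one of them.

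*Upper bound.* Apply a Galois sequence of period $P$ for $1-2n\le t\le P$, and record the output. Call $\theta\in\mathcal P$ unfalsified if its equation error is at most $\epsilon$ for $1-n\le t\le P$. Estimate $b_1$ by the midpoint of its range over the unfalsified plants, which include the true one.

Take two unfalsified plants $(A_1,B_1)$ and $(A_2,B_2)$. Let $v_1,v_2$ be their equation errors on $[1-n,P]$, extended by zero. Let $u$ now denote the periodic extension of the input. Put $D:=A_2B_1-A_1B_2$, so that $D'(0)$ is the difference of the two values of $b_1$. Eliminating $y$ shows that the bounded sequence
$$q:=Du-A_1v_2+A_2v_1$$
vanishes on $[1,P]$. With $f$ the spectral factor of $A_1,A_2$,
$$(D/f)u=\big[(A_1/f)v_2-(A_2/f)v_1\big]+(1/f)q. \tag{A.12}$$

In what follows, implied constants depend only on $n,\rho,M,\epsilon$. On the circle $|f|\ge L^{-n}$, so (A.9) bounds $\|1/f\|_1$. The coefficients of $f$ and $D$ are bounded too. By the quotient rule, $1/f$, $D/f$ and their derivatives all have $l_1$ norm $O(1)$.

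Multiply (A.12) by $u(t-1)$ and average over $1\le t\le P$.

- By the autocorrelation property, the left side gives $D'(0)/f(0)+O(1/P)$.
- Since $|A_1/f|^2+|A_2/f|^2=1$, the bracket has $l_2$ norm at most $\epsilon\sqrt{2(P+n)}$. Its contribution is at most $\sqrt2\,\epsilon+O(1/P)$ in modulus.
- Since $q$ vanishes on $[1,P]$, we have $\sum_{t=1}^P|((1/f)q)(t)|\le\|(1/f)'\|_1\sup|q|$. The last term contributes $O(1/P)$.

By Lemma A.5, $|D'(0)|\le2\kappa^n\epsilon+O(1/P)$. The midpoint therefore errs by at most $\kappa^n\epsilon+O(1/P)$. Let $P\to\infty$. ∎

*Proof of Proposition 3.4.* We use Theorem 1 of Abbasi-Yadkori *et al.* (2011). Let $x_t$ be predictable vectors, let $\eta_t$ be adapted and conditionally $\sigma$-sub-Gaussian, and put $U_t:=\mu I+\sum_{i=1}^tx_ix_i^\top$. Then, with probability at least $1-\delta$, for all $t$,
$$\Big\|\sum_{i=1}^tx_i\eta_i\Big\|^2_{U_t^{-1}}\le\sigma^2\big(\log\det(U_t/\mu)+2\log(1/\delta)\big).$$

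(a) Take $x_t=\psi(t)$, $\eta_t=u(t)$ and $\sigma=1$. This replaces Lemma A.1. The rest of the proof of Theorem 3.1 uses only $u(t)^2=1$.

(b) We have $V_T(\hat\theta_T-\theta)=\sum_{t=1}^T\varphi(t)v(t)-\mu\theta$. In the norm $\|\cdot\|_{V_T^{-1}}$, the part due to $v_1$ is at most $\epsilon\sqrt T$, and $\mu\theta$ is at most $\sqrt\mu\,\|\theta\|$. The cited bound, with $x_t=\varphi(t)$, controls the part due to $v_2$. Insert these in (A.8) and use $T\ge N/2$.

(c) The proof of Lemma A.1 now starts from $\|c_0\|^2_{W_0^{-1}}=\mu\|K\|^2$. Put $\bar x_K:=\bar x+\xi K$. Then
$$x^\top\varphi(t+1)=\bar x_K^\top\psi(t)+\xi r(t),\qquad\|x\|^2=\|\bar x_K-\xi K\|^2+\xi^2.$$
So the left side of (A.3) is at least $\|\bar x_K\|_{W_T}^2+2\xi\,\bar x_K^\top c_T+T\xi^2$.

Partition $K=(K_\varphi,K_y)$ in the same way as $\psi$. By (A.6), $\|\bar x_K\|_{W_T}\ge\|F_K^\top x\|_{V_T}$, where
$$F_K:=F+\mathbf e\,(K_\varphi+K_y\hat\theta_T)^\top.$$
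This is the transition matrix of the model in the loop, so (A.5) holds for $A\hat y-B\hat u$ with $F_K$ in place of $F$. The proof of Theorem 3.1 now applies unchanged. ∎
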